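# The Complementary Spectrum of a Random Asymmetric Matrix Collapses to a Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Eigenvalue Complementarity Problem (EiCP) in which $B$ is the identity and the $n^2$ entries of $A$ are independent, with variance one and a common even density of Gaussian decay. Uniform and normal entries are included. As $n\to\infty$, the distance between the minimum and the maximum complementary eigenvalues tends to zero in probability, and so does the diameter of the set of unit complementary eigenvectors. After $\sqrt{n/2}$ is subtracted, both extremal eigenvalues converge in distribution to the normal law with mean zero and variance $5/8$, for every such density. With probability tending to one, a randomized projected power algorithm approximates all the solutions at once, and the whole spectrum is obtained from subexponentially many ordinary eigenvalue problems. For normal entries, the number of solutions is bounded in probability and equals one with probability above $0.51$ for large $n$, although its mean is asymptotic to $2\sqrt{n/\pi}$.

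**Key Words:** eigenvalue complementarity, extreme eigenvalues, random matrices, universality, projected power method.

## 1 Introduction

For a matrix $A\in\mathbb R^{n\times n}$, the Eigenvalue Complementarity Problem (EiCP) with $B=I$ asks for a real number $\lambda$ and a vector $x\in\mathbb R^n$ such that

$$w=\lambda x-Ax,\qquad w\ge0,\quad x\ge 0,\qquad x^Tw=0,\qquad \|x\|=1. \tag{1.1}$$

We call $(\lambda,x)$ a *solution*, $\lambda$ a *complementary eigenvalue* and $x$ a *complementary eigenvector*. No sign is imposed on $\lambda$. The complementary eigenvalues form a finite nonempty set [18], whose extreme elements are denoted by $\lambda_{\min}$ and $\lambda_{\max}$.

In the worst case this set has exponentially many elements [19], and deciding whether $\lambda_{\max}>0$ is NP-hard even for symmetric $A$ [13, 15]. Júdice, Sherali, Ribeiro and Rosa [11] designed a sequential enumerative method for $\lambda_{\min}$ and $\lambda_{\max}$, and a method for the whole spectrum followed in [9]. The asymmetric tests in [11] include matrices with random entries uniform in $[-1,1]$. On these, few eigenvalues were visited, while confirming that the last one was extremal often exhausted the node limit. This raises the question of what the complementary spectrum of such a matrix actually is.

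For symmetric Gaussian matrices, Montanari and Richard [12] found $\lambda_{\max}$ to leading order. Their analysis rests on the Rayleigh quotient, which does not characterize the solutions of an asymmetric EiCP. In the related Lotka–Volterra model, the methods of statistical physics predict a transition at the parameter corresponding to $\lambda=\sqrt{n/2}$ [6]. They also predict that average and typical numbers of equilibria can differ [16]. We know of no earlier theorem that locates the whole complementary spectrum of a random asymmetric matrix.

Throughout the paper we make the following assumption.

**(H)** The entries of $A$ are independent, with variance one and a common even density $f$. The density does not depend on $n$ and satisfies $f(s)\le\kappa e^{-s^2/\kappa}$ for some $\kappa>0$.

Our main result, Theorem 6.1, states that under (H)

$$\lambda_{\max}-\lambda_{\min}\to0\ \text{ in probability},\qquad \lambda_{\max}-\sqrt{n/2}\ \to\ \mathcal N(0,5/8)\ \text{ in distribution},$$

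and that all the complementary eigenvectors coalesce. Thus a large random matrix with entries of both signs has, up to a vanishing error, a single complementary eigenpair, as a positive matrix does by the Perron–Frobenius theorem. With probability tending to one, this pair is approximated by a perturbed version of the power iteration studied in [14].

The average number of solutions gives no hint of this collapse. By Lemma 2.2 below, negative complementary eigenvalues are on average as numerous as positive ones. We show instead that a property holds for every solution of a typical matrix, provided that it holds with overwhelming probability when a solution is planted in the matrix.

Several ingredients have precedents. Planting is standard for random constraint satisfaction problems [1], and sign symmetry comes from the average-case analysis of pivoting [2]. The integral formula for real eigenpairs follows [8], and the index count appears in [3]. Conditioning along an iteration is due to Bolthausen [5]. The contraction of correlations under $s\mapsto s_+$ is known from neural networks [7, 10].

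Section 2 gives three identities for sums over the solutions. Section 3 compares $A$ with a Gaussian matrix. The planting argument and a first localization of the spectrum are in Section 4. The algorithm is analyzed in Section 5, and the limit theorems are proved in Section 6. Section 7 contains some final remarks.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $v_+$ for the positive part of $v$, and $e$ for the vector of ones. The standard normal density on $\mathbb R^d$ is $\varphi_d$, and $Z$ is a standard normal vector in $\mathbb R^n$. We set

$$u=e/\sqrt n,\qquad \mu=\sqrt{n/2},\qquad t=\lfloor n^{1/50}\rfloor,\qquad W=\log^{26}n .$$

The order $n$ is large, and the positive constants $C,c$ depend only on $f$. Conditional laws given linear equations are defined by integrating the density over the corresponding affine subspace. The standard concentration and norm inequalities that we use can be found in [20].

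## 2 Counting the Solutions of the Asymmetric EiCP

In this section, we derive three identities for sums over the solutions of (1.1). For a nonempty $S\subseteq\{1,\dots,n\}$, let $k=|S|$, let $A_S$ be the principal submatrix, and let $\chi_S(s)=\det(sI-A_S)$. A solution with support $S$ is a positive unit eigenvector of $A_S$, extended by zeros, such that $(Ax)_i\le0$ for $i\notin S$.

Outside the zero set of a nonzero polynomial in $A$, the real eigenvalues of the principal submatrices are simple and no two of these submatrices share one [3, proof of Proposition 2.6]. We discard this null set. Then distinct solutions have distinct eigenvalues. Moreover, a real eigenvector $y$ of $A_S$, extended by zeros, satisfies $y_i\neq0$ on $S$ and $(Ay)_i\ne0$ off $S$. Otherwise its eigenvalue would be shared with $A_{S\setminus\{i\}}$ or $A_{S\cup\{i\}}$.

The *index* of a solution is $\operatorname{ind}(\lambda,x)=\operatorname{sign}\chi_S'(\lambda)$. Sums marked "sol" run over all the solutions.

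**Lemma 2.1** *Almost surely, $\sum_{\rm sol}\operatorname{ind}(\lambda,x)=1$.*

**Proof:** Consider the map

$$(v,\lambda)\mapsto\big((\lambda I-A)v_+-(-v)_+,\ e^Tv_+-1\big)$$

on $\mathbb R^{n+1}$. Its zeros correspond, through $v=x-w$, to the solutions rescaled so that $e^Tx=1$. They stay bounded when $A$ does, so the Brouwer degree does not depend on $A$. At a zero, the Jacobian determinant is

$$\det\begin{pmatrix}\lambda I-A_S&x_S\\ e^T&0\end{pmatrix}=-e^T\operatorname{adj}(\lambda I-A_S)\,x_S=-\chi_S'(\lambda).$$

For $A=ee^T$, the only solution has full support, $\lambda=n$ and $\chi'_S(n)>0$. $\square$

Let $\mathcal R_S$ be the set of real eigenpairs $(\lambda,\pm y)$ of $A_S$, where $y$ is a unit vector extended by zeros and $\pm y$ is counted once.

**Lemma 2.2** *Let $F(A,\lambda,y)\ge0$ be measurable and unchanged under $(A,y)\mapsto(DAD,Dy)$ for every diagonal matrix $D$ of signs. Then*

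$$\mathbb E\sum_{\rm sol}F=2^{1-n}\sum_{S\neq\emptyset}\mathbb E\sum_{\mathcal R_S}F .$$

**Proof:** The matrices $DAD$ and $A$ have the same law. Given $(\lambda,\pm y)\in\mathcal R_S$, exactly one $D$ makes $Dy$ positive on $S$ and $DAy$ negative off $S$. Hence exactly two of the $2^n$ matrices $D$ turn this element into a solution for $DAD$. Averaging over $D$ gives the formula. $\square$

Let $\Omega_S$ be the set of nonnegative unit vectors with support $S$, with its surface measure $dx$. Let $p_x$ be the density of $x^Ta$, where $a^T$ is a row of $A$.

**Lemma 2.3** *For measurable $F(A,\lambda,x)\ge0$, and with $z=\lambda x-w$,*

$$\mathbb E\sum_{\rm sol}\frac{F}{|\chi_S'(\lambda)|}=\sum_{S\ne\emptyset}\int_{\Omega_S}\int_{\mathbb R}\int_{\mathbb R_+^{S^c}}\ \prod_{i=1}^np_x(z_i)\ \mathbb E[F\mid Ax=z]\ dw\,d\lambda\,dx. \tag{2.1}$$

**Proof:** Fix $S$ and consider the manifold defined by $\lambda x_S-A_Sx_S=0$, $x\in\Omega_S$. The derivative of the left side with respect to $A_S$ has normal Jacobian $\|x\|^k=1$. Its derivative with respect to $(\lambda,x)$ is

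$$(\dot\lambda,\dot x)\mapsto\dot\lambda x_S+(\lambda I-A_S)\dot x,\qquad \dot x\perp x_S .$$

In an orthonormal basis starting with $x_S$, this map is block triangular, with determinant $\chi_S'(\lambda)$. Apply the coarea formula to the projections of the manifold onto $A_S$ and onto $(\lambda,x)$. This gives the integrals over $\lambda$ and $x$. The rows outside $S$ are independent of $A_S$, and conditioning on the values $(Ax)_i=-w_i\le0$ gives the integral over $w$. $\square$

Let $\gamma_k$ be the density of the norm of a standard normal vector in $\mathbb R^k$, and let $K$ be binomial with parameters $n$ and $1/2$. Let $N(J)$ be the number of complementary eigenvalues in a set $J$.

For a $k\times k$ standard normal matrix, let $\rho_k$ be the mean density of real eigenvalues, with $\rho_0=\gamma_0=0$. The explicit formula of Edelman, Kostlan and Shub [8] gives $\int\rho_k\sim\sqrt{2k/\pi}$ and, for $k\ge2$,

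$$\rho_k(\lambda)\le(2\pi)^{-1/2}\,\mathbb P(G_{k-1}>\lambda^2)+\tfrac12\gamma_k(|\lambda|), \tag{2.2}$$

where $G_j$ is a gamma variable with shape $j$ and scale one. In particular, the $\rho_k$ are uniformly bounded.

**Corollary 2.4** *Suppose that the entries are normal. For every interval $J$, and every bounded measurable $F$ that vanishes on $(-\infty,0]$,*

$$\mathbb E N(J)=2\int_J\mathbb E\rho_K\le C|J|, \tag{2.3}$$

$$\mathbb E\sum_{\rm sol}\operatorname{ind}(\lambda,x)F(\lambda)=\mathbb EF(\|Z_+\|)=\int_0^\infty F\,\mathbb E\gamma_K. \tag{2.4}$$

**Proof:** Formula (2.3) follows from Lemma 2.2. For (2.4), apply (2.1) to the positive and negative parts of $\chi_S'(\lambda)F(\lambda)$. Given $Ax=z$, we have $\chi_S'(\lambda)=\det(\lambda I-G)$, where $G$ is a standard normal matrix of order $k-1$. The mean of this determinant is $\lambda^{k-1}$. Finally, $\prod_i p_x(z_i)=\varphi_n(z)$, and $\lambda^{k-1}dw\,d\lambda\,dx=dz$ on the orthant where $z$ is positive exactly on $S$. $\square$

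## 3 A Comparison with Gaussian Matrices

In this section, we show that a few products of $A$ with vectors having small coordinates cannot distinguish $A$ from a normal matrix. This remains true when the vectors are chosen adaptively. We start with a single row $a^T$.

**Lemma 3.1** *Let $Q$ be an $n\times d$ matrix with orthonormal columns and with rows $Q_j^T$ of norm at most $b$. Let $R\ge\max\{d,\log n\}$, and suppose that $\varepsilon=nb^4R^4\le n^{-1/2}$. For $\|\zeta\|\le R$, the density of $Q^Ta$ satisfies*

$$p_Q(\zeta)=\varphi_d(\zeta)\,(1+O(\varepsilon)). \tag{3.1}$$

*If, in addition, $q$ is a unit vector with $Q^Tq=0$ and $\|q\|_\infty\le b$, then for $|\theta|\le R$,*

$$\mathbb E\big[e^{\theta q^Ta}\mid Q^Ta=\zeta\big]\le Ce^{\theta^2/2}. \tag{3.2}$$

**Proof:** The moment generating function $M$ of $f$ satisfies $\log M(\beta)=\beta^2/2+O(|\beta|^4)$ for small complex $\beta$. Put $v=Q\zeta+\theta q$, taking $\theta=0$ for (3.1). Then $|v_j|\le2bR=o(1)$.

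Let $\tilde p$ be the density of $Q^Ta$ when $a_j$ has the tilted density $e^{v_js}f(s)/M(v_j)$. We have

$$p_Q(\zeta)\,\mathbb E\big[e^{\theta q^Ta}\mid Q^Ta=\zeta\big]=e^{-\|\zeta\|^2}\,\tilde p(\zeta)\prod_jM(v_j)=e^{(\theta^2-\|\zeta\|^2)/2+O(\varepsilon)}\,\tilde p(\zeta).$$

It remains to show that $\tilde p(\zeta)=(2\pi)^{-d/2}(1+O(\varepsilon))$.

Choose $d$ independent rows of $Q$. The other rows still span $\mathbb R^d$, because $db^2<1$. So $\tilde p$ is the convolution of a bounded function with an integrable one, and is continuous. With $\psi_j(r)=M(v_j+ir)/M(v_j)$, Fourier inversion reads

$$\tilde p(\zeta)=(2\pi)^{-d}\int_{\mathbb R^d}e^{-is^T\zeta}\prod_j\psi_j(Q_j^Ts)\,ds .$$

Since $Q^Tv=\zeta$, the integrand equals $\exp(-\|s\|^2/2+O(\varepsilon))$ for $\|s\|\le R$.

By (H), the tilted densities and their second moments are uniformly bounded. Hence $|\psi_j(r)|\le\exp(-c\min\{r^2,1\})$ and $\int|\psi_j|^2\le C$. As $bR\le1$, we have $\sum_j\min\{(Q_j^Ts)^2,1\}\ge R^2$ for $\|s\|\ge R$. Therefore

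$$\int_{\|s\|>R}\prod_j|\psi_j(Q_j^Ts)|\,ds\le e^{-cR^2/2}\int_{\mathbb R^d}\prod_j|\psi_j(Q_j^Ts)|^{1/2}ds .$$

We bound the last integral by Ball's form of the Brascamp–Lieb inequality [4]. It states that, for unit vectors $\omega_j$ and weights $c_j>0$ with $\sum c_j\omega_j\omega_j^T=I$, and for nonnegative integrable $F_j$,

$$\int\prod_j F_j(\omega_j^Ts)^{c_j}ds\le\prod_j\Big(\int F_j\Big)^{c_j}.$$

For the nonzero rows, take $c_j=\|Q_j\|^2$, $\omega_j=Q_j/\|Q_j\|$ and $F_j(r)=|\psi_j(\|Q_j\|r)|^{1/(2c_j)}$. Splitting at $|r|=1/\|Q_j\|$ and using the two bounds on $\psi_j$ gives $\int F_j\le C$. Also $\sum c_j=d$.

The region $\|s\|>R$ thus contributes at most $C^de^{-cR^2/2}=O(1/n)$, and the Gaussian tail over this region is also $O(1/n)$. Since $nb^2\ge1$, we have $\varepsilon\ge1/n$, and the result follows. $\square$

Call a unit vector $q$ *flat* if $\|q\|_\infty\le t^4/\sqrt n$. Let $A$ be either unconditioned, or conditioned on $Aq_0=z$, where $q_0$ is flat and $\|z\|_\infty\le t$.

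A *query procedure* successively selects flat vectors $q_1,\dots,q_{t+1}$ and receives the answers $g_s=Aq_s$. Each $q_s$ is orthogonal to its predecessors, including $q_0$ if present. It is a measurable function of the earlier answers and of an auxiliary random variable independent of $A$. The procedure may stop early, in which case the missing answers are replaced by independent standard normal vectors.

The *record* consists of the auxiliary variable and the answers. Let $\mathbb P^0$ be the law under which the answers are independent standard normal vectors, independent of the auxiliary variable.

**Lemma 3.2** *Uniformly over all query procedures, the law of the record is within $o(1)$ of $\mathbb P^0$ in total variation. Moreover, every set $\mathcal E$ of records satisfies*

$$\mathbb P(\mathcal E)\le2\,\mathbb P^0(\mathcal E)^{1/2}+e^{-t}.$$

**Proof:** Given the past, the next query is fixed and the rows of $A$ are independent. Each row is conditioned on its products with the earlier queries.

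Suppose that all the earlier answers have entries of modulus at most $t$. Lemma 3.1 applies with $d\le t+2$, $b=2t^{9/2}/\sqrt n$ and $R=2t^{3/2}$, so that $\varepsilon=O(t^{24}/n)$. By (3.1), each entry of the next answer has conditional density $\ell\varphi_1$, with $|\ell-1|\le C\varepsilon$ on $[-t,t]$. By (3.2) with $\theta=\pm t$, it leaves this interval with probability at most $Ce^{-t^2/2}$. Furthermore,

$$\int_{-t}^t\ell^2\varphi_1=\int_{-t}^t(\ell-1)^2\varphi_1+2\int_{-t}^t\ell\varphi_1-\int_{-t}^t\varphi_1\le1+C\varepsilon^2+2e^{-t^2/2}.$$

Let $\mathcal H$ be the event that all the entries of all the answers lie in $[-t,t]$. Then $\mathbb P(\mathcal H^c)\le Cnte^{-t^2/2}\le e^{-t}$. Let $L$ be the likelihood ratio of the record with respect to $\mathbb P^0$ on $\mathcal H$, and put $L=0$ elsewhere. Successive conditioning gives

$$\mathbb E^0L^2\le\exp\big(n(t+1)(C\varepsilon^2+2e^{-t^2/2})\big)=1+o(1),$$

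because $t^{49}/n\to0$. Since $\mathbb E^0L=\mathbb P(\mathcal H)$, we get $\mathbb E^0(L-1)^2=o(1)$, which proves the first claim. The second follows from the Cauchy–Schwarz inequality. $\square$

## 4 Localization of the Complementary Eigenvalues

In this section, we relate the solutions of a typical matrix to a planted solution. Fix $C_0$ such that $\|A\|\le C_0\sqrt n$ with probability at least $1-e^{-n}$. A solution is *tame* if

$$|k-n/2|\le\sqrt n\log n,\quad |\lambda|\le C_0\sqrt n,\quad \|x\|_\infty\le\frac{\log^5n}{\sqrt n},\quad \|w\|_\infty\le\log n \tag{4.1}$$

and

$$|\chi_S'(\lambda)|\le n^2\sqrt{k!}\,e^{\lambda^2/2}. \tag{4.2}$$

**Lemma 4.1** *The expected number of solutions that are not tame is $O(1/n)$.*

**Proof:** For an element of $\mathcal R_S$, read $x$ as $y$, and read $w_i$ as $|(Ay)_i|$ for $i\notin S$. The conditions are then invariant as required in Lemma 2.2. Since $|\mathcal R_S|\le n$, it suffices to show the following: for a uniformly random $S$ independent of $A$, some element of $\mathcal R_S$ violates them with probability $O(n^{-2})$.

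This is clear for the bounds on $k$ and $\lambda$. For $\|y\|_\infty$ we use the theorem of Rudelson and Vershynin [17, Theorem 1.1]. For a matrix of order $k$ with independent centered subgaussian entries of variance one, and for $r\ge2$, it states that with probability at least $1-k^{1-r}$ all unit eigenvectors satisfy

$$\|y\|_\infty\le Cr^{3/2}k^{-1/2}\log^{9/2}k .$$

We take $r=4$. The bound on $w$ follows from a subgaussian tail estimate, since the rows outside $S$ are independent of $A_S$.

Finally, write $\chi_S(s)=\sum_{j=0}^k c_js^j$. The monomials in the expansions of the principal minors are orthonormal in $L^2$, so $\mathbb Ec_j^2=k!/j!$. By Markov's inequality, $\sum_jc_j^2\,j!/k!\le n^3$ with probability $1-O(n^{-2})$. On this event, for every real $s$,

$$\chi_S'(s)^2\le n^3k!\sum_{j=1}^k\frac{j^2s^{2j-2}}{j!}\le n^4k!\,e^{s^2}.\qquad\square$$

We use two planted models.

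- Under $\mathbb P_\lambda$, the number $\lambda$ is fixed and $S$ is a uniformly random subset. Given $S$, the vector $x$ is uniform on $\Omega_S$, and the $w_i$, $i\notin S$, are moduli of independent standard normal variables, independent of $x$. Then $A$ is drawn conditionally on $Ax=\lambda x-w$.
- Under $\mathbb P_*$, the vector $z$ is standard normal, $\lambda=\|z_+\|$, $x=z_+/\lambda$ and $w=(-z)_+$. Then $A$ is drawn conditionally on $Ax=z$.

The second model is the first one with $\lambda$ drawn from $\gamma_k$ given $S$. Let $\mathcal T$ be the event (4.1). It excludes $S=\emptyset$ and implies $\|Ax\|_\infty\le\log^6n$.

**Lemma 4.2** *Let $\mathcal B$ be a measurable property of $(A,\lambda,x)$, which may involve an independent auxiliary variable. Let $N_{\mathcal B}$ be the number of solutions having this property. Then*

$$\mathbb EN_{\mathcal B}\le O(1/n)+\exp(\log^{45}n)\sup_{\lambda}\mathbb P_\lambda(\mathcal B\cap\mathcal T). \tag{4.3}$$

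*If $\mathcal B$ implies $|\lambda-\mu|\le8W$, then also*

$$\mathbb EN_{\mathcal B}\le O(1/n)+\exp(\log^{53}n)\,\mathbb P_*(\mathcal B\cap\mathcal T). \tag{4.4}$$

**Proof:** By Lemma 4.1, only tame solutions need be counted. By (4.2), their number is at most the sum in (2.1) with

$$F=n^2\sqrt{k!}\,e^{\lambda^2/2}\,\mathbf 1_{\mathcal B\cap\mathcal T}.$$

On $\mathcal T$, Lemma 3.1 with $d=1$, $b=\log^5n/\sqrt n$ and $R=\log^6n$ gives

$$\prod_ip_x(z_i)\le\exp(C\log^{44}n)\,(2\pi)^{-k/2}e^{-\lambda^2/2}\varphi_{n-k}(w_{S^c}).$$

The factors $e^{\pm\lambda^2/2}$ cancel. The area of $\Omega_S$ is $2^{-k}\cdot2\pi^{k/2}/\Gamma(k/2)$, and the positive orthant of $\mathbb R^{S^c}$ has Gaussian measure $2^{k-n}$. By Stirling's formula, $2^{1-k/2}\sqrt{k!}/\Gamma(k/2)=O(k^{3/4})$. So the expected number of tame solutions in $\mathcal B$ is at most

$$\exp(C\log^{44}n)\int_{|\lambda|\le C_0\sqrt n}\mathbb P_\lambda(\mathcal B\cap\mathcal T)\,d\lambda .$$

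This proves (4.3).

In the second case, $|\lambda-\sqrt k|\le9W$ on $\mathcal B\cap\mathcal T$. The density $\gamma_k$ is at least $c$ at its mode $\sqrt{k-1}$, and $(\log\gamma_k)''\ge-C$ in this range. Hence $\gamma_k(\lambda)\ge\exp(-CW^2)$ there. Inserting the factor $\exp(CW^2)\gamma_k(\lambda)\ge1$ in the integral gives (4.4). $\square$

The next result shows that every complementary eigenvalue is tied to the single statistic $\tau=u^TAu$, which has mean zero and variance one.

**Theorem 4.3** *Under (H), the expected number of solutions that violate*

$$|\pi\tau-(\lambda-\mu)|\le W \tag{4.5}$$

*tends to zero. In particular, with probability tending to one, all the complementary eigenvalues lie in $[\mu-8W,\mu+8W]$.*

**Proof:** We work under $\mathbb P_\lambda$ and on $\mathcal T$. Put $V=\log^{25}n$. The vector $x_S$ is the normalized vector of moduli of a standard normal vector. By Gaussian concentration, outside an event of probability $\exp(-cV^2)$,

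$$u^Tx=\pi^{-1/2}+O(V/\sqrt n),\qquad u^Tw=\pi^{-1/2}\mu+O(V).$$

Write $u=(u^Tx)x+\beta q_1$, where $q_1$ is a unit vector orthogonal to $x$ and $0\le\beta\le1$. Then $\beta\ge1/2$, so $q_1$ is flat. By Lemma 3.2 with one query, $|u^TAq_1|\le V$ outside an event of probability $\exp(-cV^2)$. Consequently,

$$\tau=(u^Tx)(\lambda\,u^Tx-u^Tw)+\beta\,u^TAq_1=(\lambda-\mu)/\pi+O(V),$$

where we used $|\lambda|\le C_0\sqrt n$. The first claim now follows from (4.3), since $V=o(W)$ and $V^2=\log^{50}n$. The second follows because $|\tau|\le2W$ with probability tending to one, and $2\pi+1<8$. $\square$

## 5 A Projected Power Algorithm for the EiCP

In this section, we show that a single run of the following algorithm approximates all the solutions, with probability tending to one. The small random perturbation keeps the iterates linearly independent in a quantitative way.

**Projected Power Algorithm**

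**Step 0** Put $\eta=t^{-2}$, $y^0=u$ and $s=0$. Draw $h^0,\dots,h^t$ independently and uniformly from $\{\pm n^{-1/2}\}^n$.

**Step 1** Compute $v^s=(y^s+\eta h^s)/\|y^s+\eta h^s\|$ and $z^s=Av^s$.

**Step 2** If $z^s_+=0$, stop with $\hat\lambda=0$ and $\hat x=u$. Otherwise, put $y^{s+1}=z^s_+/\|z^s_+\|$.

**Step 3** If $s=t$, stop with $\hat\lambda=\|z^t_+\|$ and $\hat x=y^{t+1}$. Otherwise, increase $s$ by one and return to Step 1.

Let $h=(h^0,\dots,h^t)$ and $m=t\log n$. For an $n\times d$ matrix $\Gamma$ with $d\le t+2$ and a unit vector $a\in\mathbb R^d$, write $X_a=(\Gamma a)_+$.

**Lemma 5.1** *Let $\Gamma$ have independent standard normal entries, independent of $h$. For a suitable absolute constant $C$, the following hold with probability at least $1-e^{-t}$, for all unit vectors $a,b$, with $\delta=\|a-b\|$:*

*(i) $\|\Gamma\|\le2\sqrt n$, and every row of $\Gamma$ has norm at most $\sqrt m$;*

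*(ii) $\big|\|X_a\|^2-n/2\big|\le C\sqrt{nm}$;*

*(iii) $\|X_a-X_b\|^2\le n\big(\delta^2/2-\delta^3/(3\pi)\big)+C\sqrt{nm}$;*

*(iv) $\big|\|X_a\|^2-\|X_b\|^2\big|\le C\sqrt{nm}\,(\delta+1/n)$;*

*(v) the inner products of each $h^r$ with $X_a/\sqrt n$, with $u$, and with $h^s$ for $s\ne r$, have modulus at most $C\sqrt{m/n}$;*

*(vi) at most $nt^{-2/3}$ entries of the first column of $\Gamma$ have modulus at most $t^{-2/3}$.*

**Proof:** Properties (i) and (vi) are standard Gaussian and binomial tail estimates.

For fixed $a,b$, the quantities in (ii)–(iv) are sums of $n$ independent subexponential terms. Their subexponential norms are $O(1)$ in (ii) and (iii). In (iv) the terms are centered and have norm $O(\delta)$, because

$$|(g^Ta)_+^2-(g^Tb)_+^2|\le|g^T(a-b)|\,(|g^Ta|+|g^Tb|)$$

for a row $g^T$. If $\theta$ is the angle between $a$ and $b$, then $\mathbb E(g^Ta)_+(g^Tb)_+=(\sin\theta+(\pi-\theta)\cos\theta)/(2\pi)$ [7]. So the mean of a term in (iii) is

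$$1-\cos\theta-\frac{\sin\theta-\theta\cos\theta}{\pi}\le\frac{\delta^2}2-\frac{\delta^3}{3\pi}.$$

Here we used $\delta=2\sin(\theta/2)$ and

$$\sin\theta-\theta\cos\theta=\int_0^\theta r\sin r\,dr\ge\int_0^\theta2\sin(r/2)\sin r\,dr=\delta^3/3 .$$

Bernstein's inequality gives (ii)–(iv) for fixed $a,b$, with failure probability at most $e^{-8m}$. Given a matrix $\Gamma$ satisfying (i), Hoeffding's inequality does the same for (v).

Take a union bound over the pairs of an $n^{-2}$-net of the sphere with at most $e^{3m}$ points. By (i), moving a vector to the net changes $X_a$ by $O(n^{-3/2})$ and the squared norms by $O(1/n)$. These errors are absorbed in the stated bounds. $\square$

We call $(\Gamma,h)$ *typical* if (i)–(vi) hold.

The algorithm defines a query procedure with auxiliary variable $h$, both for an unconditioned matrix and under $\mathbb P_*$ on $\mathcal T$. In the first case, apply the Gram–Schmidt process to $v^0,v^1,\dots$. In the second, apply it to $x,v^0,v^1,\dots$, so that $q_0=x$. In both cases $q_{s+1}$ is the vector obtained from $v^s$. The procedure stops if the next such vector is undefined or is not flat.

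Let $\Gamma$ have the answers as its columns, preceded by $z$ in the second case. Until the procedure stops,

$$z^s=\Gamma a_s,$$

where $a_s$ is the unit vector of coordinates of $v^s$ in the orthonormal system of queries, completed by zeros. Let $\hat S$ be the support of $\hat x$.

**Lemma 5.2** *If $(\Gamma,h)$ is typical, then the procedure does not stop early. In the second case, moreover,*

$$|\lambda-\hat\lambda|\le C\sqrt{\frac{\log n}{t}},\qquad\|x-\hat x\|\le\frac Ct,\qquad|S\,\triangle\,\hat S|\le Cnt^{-2/3}. \tag{5.1}$$

**Proof:** Suppose that $q_1,\dots,q_s$ have been queried, where $0\le s\le t$. By (ii), the vectors $y^1,\dots,y^s$ are well defined. Each of them, and also $x$, has the form $X_a/\|X_a\|$.

Consider $q=\alpha x+\sum_{r\le s}c_rv^r$, with $\alpha=0$ in the first case, and put $\sigma=|\alpha|+\sum_r|c_r|$. Taking the inner product with $h^r$ and using (ii) and (v), we obtain

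$$|c_r|\le2\eta^{-1}\big(\|q\|+C\sigma\sqrt{m/n}\big).$$

Also $|\alpha|\le\|q\|+\sum_r|c_r|$. Since $t^3\sqrt{m/n}\to0$, it follows that $\sigma\le Ct^3\|q\|$. So the vectors are linearly independent.

By (i) and (ii), the entries of $x$ and of the $v^r$ are $O(\sqrt{m/n})$. Hence every unit vector in their span has entries $O(t^3\sqrt{m/n})$, and is flat. The first claim follows by induction.

We turn to the second case. Let $e_1$ be the first coordinate vector, so that $x=X_{e_1}/\|X_{e_1}\|$. Put $\delta_s=\|v^s-x\|=\|a_s-e_1\|\le2$. For nonzero vectors $X,Y$,

$$\Big\|\frac X{\|X\|}-\frac Y{\|Y\|}\Big\|^2\le\frac{\|X-Y\|^2}{\|X\|\,\|Y\|}.$$

Together with (ii) and (iii), this gives

$$\|y^{s+1}-x\|^2\le\delta_s^2-\frac{2\delta_s^3}{3\pi}+C\sqrt{\frac mn}\le\Big(\delta_s-\frac{\delta_s^2}{3\pi}+\eta\Big)^2 .$$

Since $\|v^{s+1}-y^{s+1}\|\le2\eta$, we get

$$\delta_{s+1}\le\delta_s-\frac{\delta_s^2}{3\pi}+\frac3{t^2}.$$

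The right side is increasing in $\delta_s$ on $[0,2]$, and $400/(3\pi)-20>12$. Induction therefore yields $\delta_s\le20/(s+10)$ for $s\le t$. This proves the bound on $\|x-\hat x\|$. By (ii) and (iv),

$$|\hat\lambda-\lambda|=\big|\|X_{a_t}\|-\|X_{e_1}\|\big|\le C\sqrt m\,(\delta_t+1/n)\le C\sqrt{\log n/t}.$$

Finally, $\|z^t-z\|\le40\sqrt n/t$ by (i). An index in $S\triangle\hat S$ satisfies $|z_i|\le t^{-2/3}$ or $|z_i^t-z_i|>t^{-2/3}$. By (vi), there are at most $1601\,nt^{-2/3}$ such indices. $\square$

**Theorem 5.3** *Under (H), the expected number of solutions that satisfy $|\lambda-\mu|\le8W$ and violate (5.1) tends to zero. Consequently, with probability tending to one, every solution of the EiCP satisfies (5.1).*

**Proof:** Under $\mathbb P_*$ and on $\mathcal T$, a violation of (5.1) forces $(\Gamma,h)$ not to be typical. Apply Lemma 3.2 for each fixed $z$ in $\mathcal T$, and average over $z$ using Jensen's inequality. When $z$ is standard normal and the record has law $\mathbb P^0$, the pair $(\Gamma,h)$ is distributed as in Lemma 5.1. So the violation has probability at most $2e^{-t/2}+e^{-t}$.

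The first claim follows from (4.4). The second then follows from Theorem 4.3. $\square$

## 6 The Minimum and Maximum Complementary Eigenvalues

We can now establish the main result.

**Theorem 6.1** *Assume (H), and let $n\to\infty$.*

*(a) With probability tending to one, $\lambda_{\max}-\lambda_{\min}\le Cn^{-1/100}\sqrt{\log n}$, and any two unit complementary eigenvectors are at distance at most $Cn^{-1/50}$.*

*(b) Both $\lambda_{\min}-\sqrt{n/2}$ and $\lambda_{\max}-\sqrt{n/2}$ converge in distribution to $\mathcal N(0,5/8)$.*

**Proof:** Part (a) is a consequence of Theorem 5.3. By the same theorem, it suffices for (b) to find the limit law of $\hat\lambda-\mu$.

When the record of the unconditioned procedure is typical, $\hat\lambda$ is a function of it that does not depend on $f$. By Lemmas 3.2, 5.1 and 5.2, the law of $\hat\lambda$ is therefore within $o(1)$, in total variation, of its law for normal entries. So we may assume that the entries are normal.

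Let $F$ be Lipschitz with compact support, and let $\mathcal G$ be the event $|\tau|\le2W$. By Lemma 2.1,

$$\mathbf 1_{\mathcal G}F(\hat\lambda-\mu)-\sum_{\rm sol}\operatorname{ind}(\lambda,x)F(\lambda-\mu)=\sum_{\rm sol}\operatorname{ind}(\lambda,x)\big[\mathbf 1_{\mathcal G}F(\hat\lambda-\mu)-F(\lambda-\mu)\big]. \tag{6.1}$$

The exceptional solutions counted in Theorems 4.3 and 5.3 contribute $o(1)$ to the mean of the right side. Consider any other solution.

- Outside $\mathcal G$, inequality (4.5) gives $|\lambda-\mu|>W$, so the bracket vanishes for large $n$.
- On $\mathcal G$, it gives $|\lambda-\mu|\le8W$, so the bracket is $O(\sqrt{\log n/t})$ by (5.1). By (2.3), the expected number of solutions in this window is $O(W)$.

Thus the mean of (6.1) tends to zero. Since $\mathbb P(\mathcal G)\to1$, formula (2.4) yields

$$\mathbb EF(\hat\lambda-\mu)=\mathbb EF(\|Z_+\|-\mu)+o(1).$$

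Now $\|Z_+\|^2$ is a sum of $n$ independent copies of a variable with mean $1/2$ and variance $5/4$. By the central limit theorem and the delta method, $\|Z_+\|-\mu$ is asymptotically normal with mean zero and variance $(5n/4)/(4\mu^2)=5/8$. $\square$

In particular, with probability tending to one, every solution meets the requirement $\lambda>0$ of [11]. This holds although $A$ almost never satisfies the copositivity hypothesis of the existence theorem given there. The extremal eigenvalues can also be found exactly, without examining all $2^n-1$ supports.

**Corollary 6.2** *Under (H), with probability tending to one, all the solutions of the EiCP are obtained from one run of the Projected Power Algorithm and $\exp(O(n^{74/75}\log n))$ ordinary eigenvalue problems of order at most $n$.*

**Proof:** For every $S$ with $|S\triangle\hat S|\le Cnt^{-2/3}$, compute the real eigenpairs of $A_S$ and test the sign conditions. By Theorem 5.3, no solution is missed, with probability tending to one. The number of these sets is as stated. $\square$

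For normal entries, the collapse also controls the total number $N$ of solutions.

**Theorem 6.3** *Suppose that the entries are standard normal. Then $\mathbb EN\sim2\sqrt{n/\pi}$, whereas*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P(N>M)=0\qquad\text{and}\qquad\liminf_{n\to\infty}\mathbb P(N=1)>0.51 .$$

**Proof:** The formula for the mean follows from (2.3) and $\int\rho_k\sim\sqrt{2k/\pi}$, since $K$ concentrates at $n/2$.

By Theorem 6.1, the spectrum lies in $[\mu-r,\mu+r]$ with limiting probability tending to one as $r\to\infty$. By (2.3), this interval contains more than $M$ eigenvalues with probability at most $Cr/M$. This proves the second claim.

For the last claim, let $J=(\mu+r,\mu+r')$ with $r<r'$ fixed. Let $N^-(J)$ count the solutions of index $-1$ with eigenvalue in $J$. Subtracting (2.4) from (2.3) and using (2.2), we obtain

$$\mathbb EN^-(J)=\int_J\mathbb E\big(\rho_K-\tfrac12\gamma_K\big)\le\frac1{\sqrt{2\pi}}\int_J\mathbb P\big(G_{K-1}>\lambda^2\big)\,d\lambda+o(1),$$

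where the $o(1)$ accounts for $K\le1$. The variable $G_{K-1}$ is asymptotically normal, with mean $n/2+O(1)$ and variance $3n/4+O(1)$. Hence $\sqrt{G_{K-1}}-\mu$ converges to $\mathcal N(0,3/8)$.

If the spectrum lies in $J$ and $N^-(J)=0$, then $N=1$ by Lemma 2.1. Let $n\to\infty$ and then $r'\to\infty$. With $Y$ a standard normal variable,

$$\liminf_{n\to\infty}\mathbb P(N=1)\ge\mathbb P\big(\sqrt{5/8}\,Y>r\big)-\frac1{\sqrt{2\pi}}\int_r^\infty\mathbb P\big(\sqrt{3/8}\,Y>s\big)\,ds .$$

For $r=-0.7$, the first term exceeds $0.811$ and the second is below $0.296$. $\square$

## 7 Conclusions

For $B=I$ and under (H), the complementary spectrum of a large asymmetric matrix shrinks to a single random point with a universal normal law. The minimum and maximum complementary eigenvalues can then be approximated, with probability tending to one, by a few matrix–vector products.

For entries uniform in $[-1,1]$, rescaling Theorem 6.1 places this point at $\sqrt{n/6}$, with limiting standard deviation $\sqrt{5/24}\approx0.46$. The six maximum eigenvalues reported in [11, Table 8], four of them unconfirmed, lie within two standard deviations of this value. The minimum eigenvalues reported in [11, Table 9] for $n=30$ and $n=50$ are much smaller, so the collapse has not yet set in at these orders.

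Our results are asymptotic, and no attempt has been made to optimize the exponents. The algorithms do not certify their output for an individual matrix. We leave open whether Theorem 6.3 holds for all densities in (H), whether $N$ has a limit law, and whether Theorem 6.1 extends to discrete or skewed entry distributions.

## References

[1] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, 2008, pp. 793–802.

[2] I. Adler and N. Megiddo, *A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension*, Journal of the ACM **32** (1985), 871–895.

[3] S. Adly, *The maximum number of Pareto eigenvalues of a real matrix of order four is 23*, arXiv:2607.29580, 2026.

[4] K. Ball, *Volumes of sections of cubes and related problems*, Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1376, Springer, 1989, pp. 251–260.

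[5] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Communications in Mathematical Physics **325** (2014), 333–366.

[6] G. Bunin, *Ecological communities with Lotka–Volterra dynamics*, Physical Review E **95** (2017), 042414.

[7] Y. Cho and L. K. Saul, *Kernel methods for deep learning*, Advances in Neural Information Processing Systems 22, 2009.

[8] A. Edelman, E. Kostlan, and M. Shub, *How many eigenvalues of a random matrix are real?*, Journal of the American Mathematical Society **7** (1994), 247–267.

[9] L. M. Fernandes, J. J. Júdice, H. D. Sherali, and M. Fukushima, *On the computation of all eigenvalues for the eigenvalue complementarity problem*, Journal of Global Optimization **59** (2014), 307–326.

[10] S. Hayou, A. Doucet, and J. Rousseau, *On the impact of the activation function on deep neural networks training*, Proceedings of the 36th International Conference on Machine Learning, 2019.

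[11] J. J. Júdice, H. D. Sherali, I. M. Ribeiro, and S. S. Rosa, *On the asymmetric eigenvalue complementarity problem*, Optimization Methods and Software **24** (2009), 549–568.

[12] A. Montanari and E. Richard, *Non-negative principal component analysis: Message passing algorithms and sharp asymptotics*, IEEE Transactions on Information Theory **62** (2016), 1458–1484.

[13] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Mathematical Programming **39** (1987), 117–129.

[14] A. Pinto da Costa and A. Seeger, *Numerical resolution of cone-constrained eigenvalue problems*, Computational and Applied Mathematics **28** (2009), 37–61.

[15] M. Queiroz, J. Júdice, and C. Humes Jr., *The symmetric eigenvalue complementarity problem*, Mathematics of Computation **73** (2004), 1849–1863.

[16] V. Ros, F. Roy, G. Biroli, G. Bunin, and A. M. Turner, *Generalized Lotka–Volterra equations with random, nonreciprocal interactions: The typical number of equilibria*, Physical Review Letters **130** (2023), 257401.

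[17] M. Rudelson and R. Vershynin, *Delocalization of eigenvectors of random matrices with independent entries*, Duke Mathematical Journal **164** (2015), 2507–2538.

[18] A. Seeger, *Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions*, Linear Algebra and its Applications **292** (1999), 1–14.

[19] A. Seeger and J. Vicente-Pérez, *On cardinality of Pareto spectra*, Electronic Journal of Linear Algebra **22** (2011), 758–766.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
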